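\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theorem*}{Theorem}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Out}{\mathcal{O}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\title{Tight Oracle Lower Bounds for Hypothesis Selection by Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Improper hypothesis selection asks for a distribution within total variation distance $2\,\OPT+\epsilon$ of an unknown $p$, where $\OPT$ is the distance from $p$ to the nearest of $n$ candidates. Kale, Shaeiri and Talwar find one by sampling the candidates and comparing their values at single points. We determine how many such calls are needed. For failure probability $\delta\le1/(4n)$, a learner that returns an efficient sampler needs $\Omega(\min\{n,1/\epsilon\}\,\epsilon^{-2}\log\frac n\delta)$ candidate samples and $\Omega(\min\{n^2,n+\sqrt n/\epsilon\}\,\epsilon^{-2}\log\frac n\delta)$ comparisons. Both bounds are tight up to constants. So their number of candidate samples is optimal, and for small $\epsilon$ so is their quadratic number of comparisons. In particular, the running time $O(n\epsilon^{-2}\log\frac n\delta)$ that Aamand et al.\ obtain from density values cannot be obtained from comparisons.
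\end{abstract}

\section{Introduction}

Let $q_1,\dots,q_n$ be candidate distributions on a countable domain, and let $p$ be an unknown target. We study learners whose output $\mu$ satisfies
\begin{equation}\label{eq:hs}
 \TV(p,\mu)\le2\,\OPT+\epsilon,\qquad \OPT=\min_i\TV(p,q_i),
\end{equation}
except with probability $\delta$. The number of samples of $p$ that this takes is $\Theta(\epsilon^{-2}\log\frac n\delta)$. Our question is how often the learner must consult the candidates.

\paragraph{Prior work.} Bousquet, Kane and Moran~\cite{BKM19} first achieved the factor $2$, which is the best possible with a sample size independent of the domain~\cite{CDSS14}. Bousquet et al.~\cite{BBEKM21} made the sample size nearly optimal. Two recent learners are both sample-optimal and fast. That of Aamand et al.~\cite{AACSSZ26} evaluates the numbers $q_i(x)$ and runs in time $O(n\epsilon^{-2}\log\frac n\delta)$. That of Kale, Shaeiri and Talwar~\cite{KST26} only asks which of two such numbers is larger. It uses
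\begin{equation}\label{eq:kst}
\begin{gathered}
 O\bigl(\min\{n,\epsilon^{-1}\}\,\epsilon^{-2}\log\tfrac n\delta\bigr)\ \text{candidate samples and}\\
 O\bigl(\min\{n^2,\,n+\epsilon^{-2}\log\tfrac1\epsilon\}\,\epsilon^{-2}\log\tfrac n\delta\bigr)\ \text{comparisons}.
\end{gathered}
\end{equation}
The known lower bounds do not explain this gap. Those of~\cite{CDSS14,BKM19,AACS26} concern the approximation factor and the samples of $p$. The closest to ours is a remark in~\cite[\S3]{KST26}: one particular kind of rejection sampler can need $\Omega(n)$ proposals in a round.

\paragraph{The oracle model.} We use the three oracles of~\cite{KST26}.
\begin{itemize}
\item[(S)] On input $i$, it draws a point from $q_i$.
\item[(C)] On input $(x,i,j)$, it reports whether $q_i(x)>q_j(x)$.
\item[(P)] It draws a point from $p$.
\end{itemize}
A learner makes calls adaptively, in a phase we call \emph{training}, and returns a \emph{sampler}. This is a randomized procedure that calls (S), applies (C) to the points drawn in its current run, and outputs any point. It has \emph{budget} $K$ if each run calls (S) at most $K$ times. Its comparisons are unlimited. An \emph{$(\epsilon,\delta)$-learner} is one for which, on every instance, the law $\mu$ of the sampler satisfies~\eqref{eq:hs} with probability at least $1-\delta$. We assume that its expected number of calls is bounded by some function of $n,\epsilon,\delta$. Computation is free.

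In this model, comparisons at training points are charged to training. For the bounds on (S) this is no restriction, because the learner can sort the candidates at each of its points and pass on the result.

\subsection{Our results}

Put
\[
 L=\min\{n,1/\epsilon\},\qquad H=\max\{n,(n\epsilon)^{-2}\},\qquad K^\ast=L\cdot\min\{H^{0.9},\,\epsilon^{-2}\ln n\}.
\]
Throughout, $n$ and $1/\epsilon$ exceed an absolute constant, and $c>0$ is a small absolute constant. The letter $C$ denotes absolute constants that may change from line to line.

\begin{theorem*}[Informal]
Let $\delta\le1/(4n)$. Among $(\epsilon,\delta)$-learners with budget at most $cK^\ast$, the optimal expected numbers of calls in training are
\[
 \Theta\Bigl(\min\Bigl\{n,\frac1\epsilon\Bigr\}\frac{\log(n/\delta)}{\epsilon^2}\Bigr)\ \text{to (S)}\quad\text{and}\quad
 \Theta\Bigl(\min\Bigl\{n^2,\,n+\frac{\sqrt n}\epsilon\Bigr\}\frac{\log(n/\delta)}{\epsilon^2}\Bigr)\ \text{to (C)}.
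\]
If $n\ge\epsilon^{-3}$, then for any budget, and already for $\delta=1/100$, training and a single draw together need $\Theta(\epsilon^{-3}\log n)$ calls to (S).
\end{theorem*}

Our contribution is the lower bounds, Theorems~\ref{thm:main} and~\ref{thm:const}. Each holds however many calls are made to the other two oracles. Section~\ref{sec:cost} checks that they are tight.

\paragraph{The budget.} Some budget is needed to speak of the cost of training, since otherwise the sampler could redo the training in every run. Ours is generous. We have $H\ge\epsilon^{-2/3}$, so $K^\ast\ge L\epsilon^{-0.6}$, while the samplers of~\cite{KST26} need only budget $O(L\log\frac1\epsilon)$. We do not determine the cost of training for budgets above $cK^\ast$.

\paragraph{Comparison with~\cite{KST26}.} The first bound in~\eqref{eq:kst} is optimal, including its logarithm. The second is optimal when $n\le\epsilon^{-2/3}$ and when $n\ge\epsilon^{-2}\log\frac1\epsilon$. In between it can be lowered to the bound above and no further.

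\paragraph{Comparison with~\cite{AACSSZ26}.} With density values, training takes time $O(n\epsilon^{-2}\log\frac n\delta)$ and a draw takes time $O(n\epsilon^{-1}\log\frac1\epsilon)$~\cite[Theorem~1.2]{AACSSZ26}. For $n\le\epsilon^{-1/3}$ we have $K^\ast\ge n\epsilon^{-1.2}$, so every sampler that fast fits our budget once $\epsilon$ is small. With comparisons, training such a sampler takes $\Omega(n^2\epsilon^{-2}\log\frac n\delta)$ calls. Giving up the values therefore costs a full factor of $n$.

\subsection{Our techniques}

\paragraph{Rare samples.} The algorithms of~\cite{KST26,AACSSZ26} are built on weighted quantiles of the candidates. We construct a class on which sampling from a weighted median is the only way to achieve~\eqref{eq:hs}. Several points share each order of the candidates. A sample is \emph{central} if the candidate it was drawn from sits at the median of that order. Only a fraction $O(1/L)$ of samples are central, yet the sampler must output a central one most of the time. As in~\cite{BKM19,AACS26}, we force this with $n$ indistinguishable targets, one near each candidate.

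\paragraph{A planted bias.} We then bias the central samples against one candidate $j$ by $\Theta(\epsilon)$. The order at every other sample keeps its law. An individual run of the sampler can correct this bias for only a few $j$, so training must detect it. By a change of measure like that for best-arm identification~\cite{MT04,KCG16}, this takes $\Omega(\epsilon^{-2}\log\frac1\delta)$ central samples.

\paragraph{Hiding the median.} To make comparisons expensive, we let the position of the median depend on a signed sum with unequal integer coefficients. An estimate in the style of Hal\'asz~\cite{Hal77} shows that the sum stays spread out until a constant fraction of the signs have been read.

\paragraph{Organization.} Section~\ref{sec:inst} builds the instances. Sections~\ref{sec:sampler} and~\ref{sec:train} bound what a sampler can correct and what training can learn. Section~\ref{sec:lower} combines them. Section~\ref{sec:cost} gives the matching upper bounds.

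\section{The hard instances}\label{sec:inst}

We first fix the orders that comparisons reveal, and then the values that they conceal. Put $\theta=1000\epsilon$.

\subsection{Patterns}

Split $[n]$ into a set $\Out$ of $\lfloor n/2\rfloor$ \emph{outer} indices and a set of $\ell=\lceil n/2\rceil$ \emph{inner} indices. Let
\[
 R=\max\bigl\{1,\ \lfloor\min\{1/(\theta n),\sqrt n/100\}\rfloor\bigr\}.
\]
Inner indices get $a_i=1$. Outer indices get $a_i\in[R]$, as evenly as possible, so that each value is used at least $n/(3R)$ times. Put $A=\sum_ia_i$ and $w_i=a_i/A$. Let $m$ be the least integer with $m\ge\theta A$ and $m\equiv A\pmod2$. Put $h=m/A$ and $\rho=m/\ell$. Then $nR/6\le A\le nR$ and $m\le\theta n+3\le n/4$. Since $h\ge\max\{\theta,100n^{-3/2}\}$, we get
\begin{equation}\label{eq:par}
 w_i\le\frac6n,\quad w(\Out)\ge\frac13,\quad \rho\le\frac CL,\quad \theta\le h\le\frac12,\quad \frac\epsilon h\le C\sqrt{\frac nH}.
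\end{equation}

A \emph{pattern} $\sigma=(\xi,\tau)$ consists of signs $\xi\in\{\pm1\}^{\Out}$ and a bijection $\tau$ from the inner indices to $[\ell]$. Let $U$ be the uniform law on patterns. The \emph{height} of an inner $i$ is $\tau(i)$. The height of an outer $i$ is $0$ if $\xi_i=-1$ and $\ell+1$ if $\xi_i=1$.

Put $D=\sum_{i\in\Out}a_i\xi_i$. The pattern is \emph{good} if $|D|\le\ell-m$, and \emph{bad} otherwise. By Chebyshev's inequality, $\beta=U(\text{bad})\le8R^2/n\le10^{-3}$. On a good pattern $B=(\ell-m+D)/2$ is an integer in $[0,\ell-m]$. We set $\chi_i=-1$, $0$ or $1$ according as the height of $i$ is at most $B$, in $(B,B+m]$, or above $B+m$. The inner $\chi_i$ sum to $-D$, and $\chi_i=\xi_i$ for outer $i$. So on good patterns
\begin{equation}\label{eq:bal}
 w\{i:\chi_i=0\}=h,\qquad w\{i:\chi_i=1\}=w\{i:\chi_i=-1\}=\tfrac{1-h}2 .
\end{equation}
On a bad pattern we set $\chi_i=0$ for all $i$. \emph{Reversal}, the map $(\xi,\tau)\mapsto(-\xi,\ell+1-\tau)$, preserves $U$ and goodness and negates $\chi$. Put $u_i=U(\chi_i=1)$. For outer $i$ this is $(1-\beta)/2$.

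\subsection{Candidates and targets}

Let $\Y$ be the set of pairs $(\sigma,z)$ with \emph{layer} $z\in\{0,1,2,3\}$. There is a \emph{null class} $j=0$, for which we put $\chi_0=0$, and a \emph{planted class} for each $j\in\Out$. The table defines a measure $\nu^j$ on $\Y$. The candidate $q_i^j$ and the target $p_i^j$ are its restrictions to the sets shown.
\begin{center}
\begin{tabular}{@{}clll@{}}
\toprule
$z$ & $2\nu^j(\sigma,z)/U(\sigma)$ & in $\supp q_i^j$ & in $\supp p_i^j$\\
\midrule
$0$ & $1$ & always & if $\chi_i\le0$\\
$1$ & $1-\theta\chi_j$ & if $\chi_i\ge0$ & if $\chi_i\ge0$\\
$2$ & $1+\theta\chi_j$ & if $\chi_i=1$ & if $\chi_i=1$\\
$3$ & $1$ & never & if $\chi_i=-1$\\
\bottomrule
\end{tabular}
\end{center}
We use the target $p_i^j$ only for \emph{admissible} pairs $(j,i)$, those with $j=0$ or $j=i$.

A sample from candidate $i$ with a good pattern is \emph{low}, \emph{central} or \emph{high} according as $\chi_i=-1$, $0$ or $1$. Let $M_i(\sigma)$ indicate that it is central. Summing over layers shows that the pattern of $q_i^j$ has density
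\begin{equation}\label{eq:dens}
 \bigl(1+\tfrac12\chi_i\bigr)\bigl(1-\tfrac\theta2M_i\chi_j\bigr)
\end{equation}
with respect to $U$. This has mean $1$ by reversal, so $q_i^j$ is a distribution. For admissible pairs the same sum shows that the pattern of $p_i^j$ has law exactly $U$. Also $\TV(p_i^j,q_i^j)=u_i/2$. Finally, for all $i$ and all outer $j$,
\begin{equation}\label{eq:M}
 \Ex_U[M_i\mid\xi]\le\rho,\qquad \Ex_U[M_i\xi_j]=0 .
\end{equation}
Indeed $M_i=0$ for outer $i$, and $\tau(i)$ is uniform for inner $i$. The second identity follows by reversal.

\subsection{Blind learners}

A \emph{blind learner} draws samples from the $q_i^j$ without seeing them, and has no access to a target. A comparison at one of its samples reveals $\tau$ and the signs of the outer indices compared. It returns a \emph{blind sampler}. This sees the whole pattern of each of its own samples, but not the layer, and it outputs one of these samples or the symbol $\bot$. Let $\mu^j$ be its output law in class $j$. It \emph{solves} $(j,i)$ if $\TV(p_i^j,\mu^j)\le u_i+\epsilon$.

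\begin{lemma}[Reduction]\label{lem:red}
Suppose an $(\epsilon/2,\delta/2)$-learner has budget $K$ and makes at most $S$ calls to (S) and $Q$ calls to (C) in expectation. Then some blind learner, with a bounded number of calls and budget $K$, has expected costs at most $S+1$ and $Q+1$ in every class. For each admissible $(j,i)$, when trained in class $j$, it solves $(j,i)$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
\emph{The real instance.} Let $N$ be large. Let $r_k(\sigma,z)$ be the distribution proportional to the height of $k$ in $\sigma$. Every height has mean $(\ell+1)/2$, so the normalizer does not depend on $k$. Replace $q_k^j$ by $(1-\frac1N)q_k^j+\frac1Nr_k$. At each point $q_k^j$ was a nondecreasing function of the height of $k$, so (C) now just compares heights. Split each point into $N$ equal copies, and name the copies by a uniformly random injection of $\Y\times[N]$ into $[N^2]$. Unused names have mass $0$. With the target $p_i^j$, split and named in the same way, $\OPT\le u_i/2+1/N$. By Markov's inequality we may stop the learner after $B_0$ calls, with $B_0$ independent of $N$, and add only $\delta/8$ to its failure probability.

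\emph{The simulation.} The blind learner runs the real one and gives each sample an independent uniform name. It answers (P) by drawing a pattern from $U$ itself. It answers ``no'' to comparisons at names it has not issued. The blind sampler simulates the real sampler in the same way. It outputs $\bot$ unless the real sampler names a sample of the current run.

\emph{The coupling.} Consider training followed by $J$ runs of the sampler. In the real experiment, record an output as $\bot$ if it is an unused name or was returned in training, and as its point of $\Y$ otherwise. Reveal the injection only as needed. Except with probability $o(1)$ as $N\to\infty$, no sample comes from an $r_k$, no copy or name is drawn twice, and no used name is guessed. So the real and blind experiments can be coupled to agree with probability $1-o(1)$. The expected costs then differ by $o(1)$.

The recording map sends the real target to within $B_0/N$ of $p_i^j$. So when the real learner succeeds, its recorded output law is within $u_i+\epsilon/2+o(1)$ of $p_i^j$. Choose $J$, independently of $N$, so that $J$ draws estimate any law on $\Y\cup\{\bot\}$ to within $\epsilon/5$, except with probability $\delta/8$. Apply this in both experiments. We get $\TV(p_i^j,\mu^j)\le u_i+0.9\epsilon+o(1)$, except with probability $7\delta/8+o(1)$. There are finitely many admissible pairs, so one large $N$ serves them all.
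\end{proof}

Until Section~\ref{sec:cost}, learners and samplers are blind unless stated otherwise. We write $\PP_j$ and $\Ex_j$ for probabilities and expectations in class $j$.

\section{What a sampler can correct}\label{sec:sampler}

Fix a sampler. Let $g^j$ be the probability in class $j$ that its output is central. Let $\omega$ be $-\frac12$ if the output is low, $\frac16$ if it is high, and $0$ otherwise. For outer $j$, the \emph{tilt} towards $j$ in class $k$ is
\[
 b_j^k=\Ex_k[\omega\,\xi_j(\text{output})].
\]
We show that a good sampler for the null class has $g^0$ near $1$. It then loses $\Omega(\theta)$ in most planted classes, unless it was already tilted towards the planted index.

\subsection{The cost of a central output}

For outer $j$ let $\alpha_j$ be the indicator of $\supp p_j^j=\supp p_j^0$ on good patterns. Let it equal $\frac12$ on bad patterns and at $\bot$.

\begin{lemma}[The planted loss]\label{lem:loss}
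For outer $j$ we have $\langle\alpha_j,\mu^0\rangle=\frac12+b_j^0$ and
\[
 \TV(p_j^j,\mu^j)\ge u_j+\theta g^j/5-b_j^j .
\]
\end{lemma}

\begin{proof}
On good patterns $\alpha_j-\frac12$ equals $-\xi_j/2$ in layer $0$ and $\xi_j/2$ in layers $1$ and $2$. Condition on everything the sampler sees. A low sample lies in layer $0$, and a high sample lies there with probability $\frac13$. In both cases $\alpha_j-\frac12$ has mean $\omega\xi_j$, in either class. For a central sample the mean is $0$ in the null class. In class $j$ it is
\[
 \frac{-\xi_j/2+(1-\theta\xi_j)\xi_j/2}{2-\theta\xi_j}=-\frac{\theta}{2(2-\theta\xi_j)}\le-\frac\theta5 .
\]
Now use $\TV(p_j^j,\mu^j)\ge\langle\alpha_j,p_j^j-\mu^j\rangle$ and $\langle\alpha_j,p_j^j\rangle=1-\beta/2=u_j+\frac12$.
\end{proof}

Define the \emph{surplus} $s_i=u_i-\TV(p_i^0,\mu^0)$. The sampler solves $(0,i)$ exactly when $s_i\ge-\epsilon$. Call it \emph{balanced} if $\sum_iw_is_i\ge-2\epsilon$.

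\begin{lemma}[Balanced samplers]\label{lem:bal}
Every sampler has $\sum_iw_is_i\le0$. A balanced sampler has $\PP_0[\omega\ne0]\le28\epsilon/h$ and $g^0\ge0.9$, and $b_j^0\le s_j+4\epsilon$ for every outer $j$.
\end{lemma}

\begin{proof}
Let $\mu'=\min\{\mu^0,\nu^0\}$ on $\Y$. Since $p_i^0$ is a restriction of $\nu^0$,
\begin{equation}\label{eq:s}
 s_i=\mu'(\supp p_i^0)-(1-u_i).
\end{equation}
Samples never lie in layer $3$, and on bad patterns they lie in layers $0$ and $1$. So the numbers $e_1=1-\mu'(\Y)$, $e_2=\beta-\mu'(\text{bad})$ and $e_3=\mu'(\text{layer }2)$ are nonnegative. By~\eqref{eq:bal}, the weight of the $i$ whose target contains a given point with a good pattern is $\frac{1+h}2$ in layers $0$ and $1$, and $\frac{1-h}2$ in layer $2$. On bad patterns it is $1$ in layers $0$ and $1$. Also $\sum_iw_iu_i=(1-\beta)\frac{1-h}2$. Hence
\[
 \sum_iw_is_i=-\tfrac{1+h}2\,e_1-\tfrac{1-h}2\,e_2-he_3\le0 .
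\]
For a balanced sampler this gives $e_1+e_2/2\le4\epsilon$ and $e_3\le2\epsilon/h$.

In the null class a high sample lies in layer $2$ with probability $\frac13$. So the output is high with probability at most $3(e_3+e_1)$. A low sample lies in layer $0$, and every other sample is equally likely to lie in layers $0$ and $1$. So the output is low with probability
\[
 \mu^0(\text{layer }0)-\mu^0(\text{layer }1)\le(\tfrac12+e_1)-(\tfrac12-e_1-e_3).
\]
Thus $\PP_0[\omega\ne0]\le5e_1+4e_3\le28\epsilon/h\le0.028$. The output is bad or $\bot$ with probability at most $\beta+e_1$, so $g^0\ge0.9$. Finally, Lemma~\ref{lem:loss} and~\eqref{eq:s} give
\[
 b_j^0\le\mu'(\supp p_j^0)-\tfrac12\mu'(\text{bad})+e_1-\tfrac12=s_j+e_1+\tfrac12e_2 .\qedhere
\]
\end{proof}

\subsection{Stability under planting}

A sampler might use its other samples to estimate the bias, and choose its output accordingly. The next lemma bounds this effect for all $j$ at once. Put $r=250$ and $\Delta=\theta H^{0.45}n^{0.01}$. Since $\theta^2H\le Cn$, we have $\Delta^2\le Cn^{0.92}$. Norms $\|\cdot\|_r$ are taken under $\PP_0$, and sums over $j$ run over $\Out$.

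We use two classical inequalities. Khintchine's inequality gives $\Ex_U|\sum_jy_j\xi_j|^q\le C(\sum_jy_j^2)^{q/2}$ for $q\in\{2,r\}$. The Burkholder--Rosenthal inequality~\cite{Bur73} says that martingale differences $d_t$ satisfy
\[
 \Ex\Bigl|\sum_td_t\Bigr|^r\le C\,\Ex\Bigl(\sum_t\Ex[d_t^2\mid\mathcal F_{t-1}]\Bigr)^{r/2}+C\sum_t\Ex|d_t|^r .
\]

\begin{lemma}[Stability]\label{lem:stab}
Consider an adaptive procedure that draws $K$ samples, $1\le K\le cK^\ast$, and sees their patterns. For every event $E$ determined by its view:
\begin{enumerate}
\item[(a)] $\PP_j[E]\le n^{0.01}\PP_0[E]^{1/2}$ for every outer $j$;
\item[(b)] $\sum_j(\PP_j[E]-\PP_0[E])^2\le Cn^{0.92}$.
\end{enumerate}
If the procedure is a sampler, then also:
\begin{enumerate}
\item[(c)] $\sum_j(b_j^j-b_j^0)^2\le C\Delta^2K^{2/r}\,\PP_0[\omega\ne0]^{2-2/r}$;
\item[(d)] $\sum_j(b_j^0)^2\le CK^{2/r}$.
\end{enumerate}
\end{lemma}

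\begin{proof}
Let $\mathcal F_t$ be generated by the internal randomness and the first $t$ patterns. Let $\xi_{t,j}$ be the signs of sample $t$, and let $M_t$ indicate that it is central. By~\eqref{eq:dens}, the likelihood ratio of $\PP_j$ to $\PP_0$ on $\mathcal F_t$ is
\[
 \Lambda_{t,j}=\prod_{s\le t}\bigl(1-\tfrac\theta2M_s\xi_{s,j}\bigr).
\]
The null density~\eqref{eq:dens} is at most $\frac32$, and it equals $1$ at central samples. So by~\eqref{eq:M} each factor has conditional $r$th moment at most $1+C\rho\theta^2$. For small $c$, \eqref{eq:par} now gives
\[
 K\rho\le H^{0.9},\qquad \|\Lambda_{t,j}\|_r\le e^{CK\rho\theta^2}\le n^{0.01}.
\]
Part (a) follows by Cauchy--Schwarz.

\emph{A martingale bound.} Fix a unit vector $y\in\mathbb R^{\Out}$, a time $s$, and $\mathcal F_s$-measurable signs $\zeta_j$. We claim that for $s\le s'\le K$,
\begin{equation}\label{eq:mart}
 \Bigl\|\sum_jy_j\zeta_j(\Lambda_{s',j}-\Lambda_{s,j})\Bigr\|_r\le C\Delta .
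\end{equation}
The differences are $d_t=-\frac\theta2M_t\sum_jy_j\zeta_j\Lambda_{t-1,j}\xi_{t,j}$. Put $W_t^2=\sum_jy_j^2\Lambda_{t,j}^2$, so that $\|W_t\|_r\le n^{0.01}$ by convexity. By~\eqref{eq:M} and Khintchine's inequality, $\Ex_0[|d_t|^q\mid\mathcal F_{t-1}]\le C\rho\theta^qW_{t-1}^q$ for $q\in\{2,r\}$. The Burkholder--Rosenthal inequality bounds the norm in~\eqref{eq:mart} by $C\theta n^{0.01}((K\rho)^{1/2}+(K\rho)^{1/r})$. This proves the claim.

Taking $s=0$ gives $\sum_jy_j(\PP_j[E]-\PP_0[E])\le C\Delta$ for every unit $y$, which is (b). Taking $y$ to be a coordinate vector gives $\|\Lambda_{t,j}-1\|_r\le C\Delta$.

\emph{The tilts.} Put $X_t=(1-M_t)\sum_jy_j\xi_{t,j}(\Lambda_{K,j}-1)$. If $M_t=0$, then $\Lambda_{t,j}=\Lambda_{t-1,j}$. Hence
\[
 |X_t|\le\Bigl|\sum_jy_j\xi_{t,j}(\Lambda_{t-1,j}-1)\Bigr|+\Bigl|\sum_jy_j\xi_{t,j}(\Lambda_{K,j}-\Lambda_{t,j})\Bigr| .
\]
By Khintchine's inequality given $\mathcal F_{t-1}$ and convexity, the first term has norm at most $C\max_j\|\Lambda_{t-1,j}-1\|_r$. The second is covered by~\eqref{eq:mart}. So $\|X_t\|_r\le C\Delta$. An output with $\omega\ne0$ is not central, so H\"older's inequality gives
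\[
 \sum_jy_j(b_j^j-b_j^0)\le\Ex_0\bigl[\one\{\omega\ne0\}\max_t|X_t|\bigr]\le\PP_0[\omega\ne0]^{1-1/r}\cdot CK^{1/r}\Delta .
\]
Maximizing over $y$ proves (c). Likewise $\sum_jy_jb_j^0\le\Ex_0\max_t|\sum_jy_j\xi_{t,j}|\le CK^{1/r}$, which proves (d).
\end{proof}

\begin{proposition}[The tilt must be chosen in training]\label{prop:list}
Take a balanced sampler with budget at most $cK^\ast$. For all but $Cn^{0.94}$ outer $j$, it solves $(j,j)$ only if $b_j^0>20\epsilon$.
\end{proposition}

\begin{proof}
Pad the sampler to exactly $K=\lfloor cK^\ast\rfloor\le H^2$ calls. Lemma~\ref{lem:bal} and~\eqref{eq:par} give $\PP_0[\omega\ne0]\le C\sqrt{n/H}$. By Lemma~\ref{lem:stab}(c), the number of $j$ with $|b_j^j-b_j^0|>\epsilon$ is at most
\[
 CH^{0.9}n^{0.02}H^{4/r}(n/H)^{1-1/r}\le Cn^{1.02}H^{-0.08}\le Cn^{0.94}.
\]
Since $g^0\ge0.9$, Lemma~\ref{lem:stab}(b) leaves at most $Cn^{0.92}$ indices with $g^j<\frac12$. For any other $j$ with $b_j^0\le20\epsilon$, Lemma~\ref{lem:loss} gives $\TV(p_j^j,\mu^j)\ge u_j+100\epsilon-21\epsilon$.
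\end{proof}

\section{What training can learn}\label{sec:train}

Only central samples carry information about $j$. We already know that they are rare. We now show that they are also hard to recognize.

\begin{lemma}[The median is hidden]\label{lem:anti}
Under $U$, condition on $\tau$ and on any set of at most $k_0=\lfloor n/24\rfloor$ signs. Then $M_i=1$ has probability at most $C(\epsilon\sqrt n+1/n)$, for every $i$.
\end{lemma}

\begin{proof}
Given $\tau$, the event $M_i=1$ confines $D$ to at most $m$ values. Let $F$ be the set of outer indices with unrevealed signs, and let $\|x\|$ be the distance from $x$ to $\mathbb Z$. By Fourier inversion each value of $D$ has conditional probability at most
\begin{equation}\label{eq:four}
 \int_{-1/2}^{1/2}\prod_{k\in F}|\cos(\pi a_kx)|\,dx\le\int_{-1/2}^{1/2}\exp\Bigl(-2\sum_{k\in F}\|a_kx\|^2\Bigr)dx .
\end{equation}
Fix $0<|x|\le\frac12$. Put $\psi=\min\{R|x|,1\}$ and $d=\min\{\lceil R/2\rceil,\lfloor1/(2|x|)\rfloor\}$. Then $\|dx\|=d|x|\ge\psi/4$. So each pair $\{a,a+d\}$ with $0\le a\le R-d$ has a member $a'$ with $\|a'x\|\ge\psi/8$. There are at least $R/2$ such pairs, and each integer lies in at most two. So at least $R/4$ values $a'\in[R]$ have this property. They account for at least $n/12$ outer indices, of which at least $n/24$ lie in $F$.

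The integrand on the right of~\eqref{eq:four} is therefore at most $e^{-n\psi^2/768}$. Since $R\le\sqrt n$, the integral is at most $C/(R\sqrt n)$. Finally $m\le\theta nR+2$ and $1/R\le2\theta n+200/\sqrt n$, so $m/(R\sqrt n)\le5\theta\sqrt n+400/n$.
\end{proof}

Let $\kappa$ be the minimum of $1$ and twice the bound of Lemma~\ref{lem:anti}. The null density~\eqref{eq:dens} is at least $\frac12$, so $\kappa$ also bounds the same conditional probability for a sample from $q_i^0$. Note that
\begin{equation}\label{eq:kappa}
 n/\kappa=\Omega\bigl(\min\{n^2,\,n+\sqrt n/\epsilon\}\bigr).
\end{equation}

\begin{proposition}[Information per call]\label{prop:info}
Suppose a blind learner makes a bounded number of calls, with $S$ samples and $Q$ comparisons in expectation in the null class. The laws of its transcript satisfy
\[
 \sum_{j\in\Out}w_j\,\KL(\PP_0\,\|\,\PP_j)\le C\theta^2\min\{\rho S,\ \kappa Q/n\}.
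\]
\end{proposition}

\begin{proof}
Include the internal randomness in the transcript $\mathcal T$. Its likelihood is a product, over the samples, of the probabilities of the revealed data. So given $\mathcal T$, each pattern has its original law conditioned on its own revealed data. For sample $t$ put $\pi_t=\Ex_0[M_t\mid\mathcal T]$ and $Z_{t,j}=\Ex_0[M_t\xi_{t,j}\mid\mathcal T]$, with $M_t=0$ if the sample is never drawn. By~\eqref{eq:dens} the likelihood ratio is $\prod_t(1-\frac\theta2Z_{t,j})$. By~\eqref{eq:M}, $\Ex_0Z_{t,j}=0$. Since $-\ln(1-x)\le x+x^2$ for $|x|\le\frac12$,
\[
 \KL(\PP_0\,\|\,\PP_j)\le\theta^2\,\Ex_0\sum_tZ_{t,j}^2 .
\]

\emph{Samples.} We have $Z_{t,j}^2\le\pi_t$ and $\Ex_0\sum_t\pi_t=\Ex_0\sum_tM_t\le\rho S$.

\emph{Comparisons.} As $w_j\le6/n$, it suffices to show $\Ex_0\sum_t\sum_jZ_{t,j}^2\le C\kappa Q$. Reveal signs one at a time, and let $k_t$ be the final number revealed at sample $t$. Then $\Ex_0\sum_tk_t\le2Q$. There are three kinds of sample.
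\begin{itemize}
\item If no comparison is made at $t$, then $Z_{t,j}=0$ by~\eqref{eq:M}.
\item Suppose that some comparison is made and $k_t<k_0$. Each revealed $j$ contributes at most $\pi_t\le\kappa$. For unrevealed $j$ we have $|Z_{t,j}|\le2|\Ex_U[M_t\xi_j\mid\text{revealed data}]|$. The unrevealed signs are orthonormal under this conditioning. So by Bessel's inequality these $j$ contribute at most $4\Ex_U[M_t\mid\text{revealed data}]\le4\kappa$ together. The expected total over such samples is at most $6\kappa Q$.
\item If $k_t\ge k_0$, the sample contributes at most $n\pi_t$. Conditioning on the transcript at the moment its $k_0$th sign is revealed gives
\[
 \Ex_0[\pi_t\one\{k_t\ge k_0\}]=\Ex_0[M_t\one\{k_t\ge k_0\}]\le\kappa\,\PP_0[k_t\ge k_0].
\]
The expected total is at most $n\kappa\cdot2Q/k_0\le C\kappa Q$.\qedhere
\end{itemize}
\end{proof}

\section{The lower bounds}\label{sec:lower}

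The two theorems of this section concern learners in the original oracle model.

\begin{theorem}[The cost of training]\label{thm:main}
There is an absolute constant $c>0$ such that the following holds for large $n$, small $\epsilon$ and $\delta\le1/(4n)$. In the worst case over instances, every $(\epsilon,\delta)$-learner with budget at most $cK^\ast$ makes in expectation
\[
 \Omega\bigl(L\,\epsilon^{-2}\log\tfrac n\delta\bigr)\ \text{calls to (S)}\quad\text{and}\quad
 \Omega\bigl(\min\{n^2,n+\sqrt n/\epsilon\}\,\epsilon^{-2}\log\tfrac n\delta\bigr)\ \text{calls to (C)}.
\]
\end{theorem}

\begin{proof}
Doubling $\epsilon$ changes $K^\ast$ by at most a constant factor. So by Lemma~\ref{lem:red} it suffices to treat a blind learner with $\delta\le1/(2n)$. Let $F_j$ be the event that the sampler it returns does not solve $(j,j)$. This event is determined by the transcript, and $\PP_j[F_j]\le\delta$.

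In the null class, with probability at least $1-n\delta\ge\frac12$, we have $s_i\ge-\epsilon$ for all $i$. The sampler is then balanced. By Lemma~\ref{lem:bal} the nonnegative numbers $s_i+\epsilon$ have $w$-mean at most $\epsilon$. So the indices with $s_i>16\epsilon$ have weight at most $\frac1{17}$, and every other outer $j$ has $b_j^0\le20\epsilon$. By Proposition~\ref{prop:list} and~\eqref{eq:par}, $F_j$ then holds for a set of outer indices of weight at least $\frac13-\frac1{17}-Cn^{-0.06}\ge\frac15$. Hence $\sum_jw_j\PP_0[F_j]\ge\frac1{10}$.

Data processing gives $\KL(\PP_0\|\PP_j)\ge\PP_0[F_j]\ln\frac1\delta-\ln2$. Therefore
\[
 \sum_jw_j\KL(\PP_0\,\|\,\PP_j)\ge\tfrac1{10}\ln\tfrac1\delta-\ln2=\Omega\bigl(\log\tfrac n\delta\bigr).
\]
Now apply Proposition~\ref{prop:info}, with~\eqref{eq:par} and~\eqref{eq:kappa}.
\end{proof}

With many candidates we need neither a small $\delta$ nor an assumption on the budget.

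\begin{theorem}[Constant failure probability]\label{thm:const}
Let $\epsilon$ be small and $n\ge\epsilon^{-3}$. Suppose an $(\epsilon,\frac1{100})$-learner has budget $K$ and makes at most $S$ calls to (S) in expectation. Then $S+K=\Omega(\epsilon^{-3}\log n)$.
\end{theorem}

\begin{proof}
Pass to a blind learner by Lemma~\ref{lem:red}, doubling $\epsilon$. Here $R=1$, $w$ is uniform, $H=n$ and $K^\ast=\epsilon^{-3}\ln n$. Suppose that $K$ and $100(S+1)$ are both at most $\lfloor cK^\ast\rfloor$. Truncate or pad training to exactly $\lfloor cK^\ast\rfloor$ samples. Each admissible pair is still solved with probability at least $0.97$. Parts (a) and (b) of Lemma~\ref{lem:stab} now apply to training itself. Let $E$ be the event that the returned sampler is balanced.

\emph{The sampler is usually balanced.} Fix a sampler, and let $G$ be the set of outer indices or the set of inner indices. Let $y\in\mathbb R^G$ be a unit vector with zero sum. For a layer $z$ put
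\[
 Y_z(\sigma)=\sum_{i\in G}y_i\one\{(\sigma,z)\in\supp p_i^0\}.
\]
We claim that $\Ex_UY_z^2\le1$. For the outer indices, $|Y_z|\le\frac12|\sum_iy_i\xi_i|$. For the inner indices the indicators $I_i$ are exchangeable, so $\Ex_UY_z^2=\Ex_UI_i-\Ex_UI_iI_{i'}$ for any $i\ne i'$. This proves the claim.

The number $u_i$ is constant on $G$, and $\mu'(\sigma,z)\le U(\sigma)/2$. So~\eqref{eq:s} gives $|\sum_iy_is_i|\le2$. Thus $\sum_{i\in G}(s_i-\bar s)^2\le4$, where $\bar s$ is the mean surplus on $G$. If at least half of the $i\in G$ have $s_i\ge-\epsilon$, it follows that $\bar s\ge-\epsilon-5/\sqrt n\ge-2\epsilon$. In the null class this condition fails with probability at most $0.06$ for each $G$, by Markov's inequality. So $\PP_0[E]\ge0.88$.

\emph{A contradiction.} Let $E_j$ be the event that the sampler is balanced and solves $(j,j)$. By Lemma~\ref{lem:stab}(b), the average of $\PP_j[E]$ over outer $j$ is at least $0.88-Cn^{-0.04}$. So the average of $\PP_j[E_j]$ is at least $0.8$.

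On the other hand, by Lemma~\ref{lem:stab}(d) a sampler has $b_j^0>20\epsilon$ for at most $Cn^{0.02}\epsilon^{-2}\le Cn^{0.7}$ indices. By Proposition~\ref{prop:list}, at most $Cn^{0.94}$ of the events $E_j$ hold at once. So the average of $\PP_0[E_j]$ is at most $Cn^{-0.06}$. Lemma~\ref{lem:stab}(a) and concavity then bound the average of $\PP_j[E_j]$ by $Cn^{-0.02}$, which is below $0.8$.
\end{proof}

\section{Oracle complexity}\label{sec:cost}

It remains to check that the lower bounds are attained. We do so by adapting the rank-smoothed learner of~\cite{KST26}, whose notation we use in this section.

\paragraph{Facts from~\cite{KST26}.} That learner keeps weights $w$ on the constraints $f_0(v)=|v|-1$ and $f_i(v)=\sum_x(q_i(x)-v(x))_+-\TV(p,q_i)$, where $|v|$ is the mass of $v\ge0$. Each round has an iterate $v$, and $\lambda=1/(1+|v|)$. When $w_0<\frac12$, put $s^\ast=1-w_0/(1-w_0)$.
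\begin{enumerate}
\item[(F1)] One call to (S) gives a proposal whose rank $r\in(0,1)$ has density at most $1/(1-r)$. Independent coins of bias $r$ cost at most two comparisons each, and $r$ itself costs $2(n-1)$ (\S5).
\item[(F2)] Accept proposals with a known probability $\phi(r)$ that vanishes for $|r-s^\ast|>\varrho$, and put $\Gamma=1/\int\phi$. Then $w$ and $\phi$ determine $v$. The \emph{race} is a sequence of independent trials, each making at most one proposal and stopping with probability at least $1/(2\Gamma)$. With $O(n)$ further comparisons and at most one call to (P), it yields $\hat g\in[-1,1]^{n+1}$ with
\[
 \Ex\hat g_i\ge\lambda f_i(v),\qquad \Ex\langle w,\hat g\rangle\le\varrho,\qquad \sum_{i\ge1}w_i|\hat g_i|\le1-s^\ast+\varrho
\]
(\S\S2.3, 2.5, 5). When $w_0\ge\frac12$, gains in $[-1,1]^{n+1}$ with the first two properties cost nothing (\S2.6).
\item[(F3)] Suppose $\sum_{t\le T}\lambda_tf_i(v_t)\le\epsilon T/3$ for all $i$. Then $\bar v=\sum_t\lambda_tv_t/\sum_t\lambda_t$ has $f_i(\bar v)\le\epsilon$ for all $i$. A race for a random round, run without (P), returns a point with probability at least $|\bar v|/3$. The law of this point is within $2\,\OPT+2\epsilon$ of $p$ (\S\S2.1, 2.6).
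\end{enumerate}

These samplers have small budgets. If $\OPT\ge\frac12$, every output satisfies~\eqref{eq:hs}. Otherwise (F3) gives $|\bar v|\ge\frac12-\epsilon$. So repeating races until a point is returned, and giving up after $O(\Gamma\log\frac1\epsilon)$ trials, adds only $\epsilon$ to the error. The same holds for the uniform scheme of~\cite[\S3]{KST26}, with $\Gamma=n$.

\begin{proposition}[Tightness]\label{prop:upper}
Some $(\epsilon,\delta)$-learner with budget $O(\epsilon^{-1}\log\frac1\epsilon)$ makes $T=O(\epsilon^{-2}\log\frac n\delta)$ calls to (P), and in expectation $O(T/\epsilon)$ calls to (S) and $O((n+\sqrt n/\epsilon)T)$ calls to (C).
\end{proposition}

\begin{proof}
Put $\varrho=\epsilon/12$ and $\gamma=\max\{1-s^\ast,\varrho\}$. We reject early, as~\cite[\S5.2]{KST26} does, and we skip rounds at random, as in label-efficient prediction~\cite{CLS05}.

\emph{The test.} At each power of two $k\le n$ let $\hat r_k$ be the mean of the first $k$ coins. Reject if $|\hat r_k-s^\ast|>\varrho+B_k$, where $B_k=2n^{1/4}k^{-3/4}$. If no checkpoint rejects, compute $r$ and accept iff $|r-s^\ast|\le\varrho$. The acceptance probability $\phi$ is a known function of $r$. Chebyshev's inequality gives
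\[
 \Pr[|\hat r_k-r|>aB_k\mid r]\le\frac{\sqrt{k/n}}{16a^2}.
\]
Summing over $k$ shows that $\phi\ge\frac12$ on the window. So $\Gamma\le2/\varrho$.

By (F1), $\Pr[|r-s^\ast|\le x]\le4x/\gamma$ for all $x\ge\varrho$. Put $x=\varrho+B_k$. For $l\ge1$, a proposal with $2^lx<|r-s^\ast|\le2^{l+1}x$ passes checkpoint $k$ with probability at most $4^{-l}$. So a proposal passes it with probability $O(x/\gamma)$. Passing costs $O(k)$ more comparisons before the next decision. Since $\sum_kkB_k=O(\sqrt n)$, a test costs $O((n\varrho+\sqrt n)/\gamma)$ comparisons in expectation.

\emph{The rounds.} If $w_0\ge\frac12$, let $G=\hat g$. Otherwise run the race with probability $\gamma$ and let $G=\hat g/\gamma$, with $G=0$ if the race is skipped. By Wald's identity a round costs $O(1/\epsilon)$ samples and $O(n+\sqrt n/\epsilon)$ comparisons in expectation. We have $\Ex G=\Ex\hat g$ and $|G_i|\le1/\varrho$. Since $w_0\le1-s^\ast$, (F2) also gives $\Ex\sum_iw_iG_i^2\le3$.

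\emph{The update.} Put $\eta=\varrho/6$, $\Lambda=\ln(2(n+1)/\delta)$ and $T=\lceil900\Lambda/\epsilon^2\rceil$. Start from $y=\one$, play $w\propto y$, and update $y_i\leftarrow y_i/(1-\eta G_i)$. For $|x|\le\frac12$ we have $1/(1-x)\le1+x+2x^2$. So in conditional expectation $\sum_iy_i$ grows by a factor at most $1+2\eta\varrho$ per round. Also $y_i^{-1}\exp(\eta\sum_t\lambda_tf_i(v_t))$ is a nonnegative supermartingale, because $\Ex[1-\eta G_i]\le e^{-\eta\lambda f_i(v)}$. By Markov's inequality and a union bound, with probability at least $1-\delta$, for all $i$,
\[
 \eta\sum_t\lambda_tf_i(v_t)\le\ln y_i+\Lambda\le2\eta\varrho T+2\Lambda\le\eta\epsilon T/3 .
\]
Apply (F3) and rescale $\epsilon$.
\end{proof}

\paragraph{Summary.} The uniform scheme makes $O(nT)$ calls to (S) and $O(n^2T)$ calls to (C). It matches Theorem~\ref{thm:main} for (S) when $n\le1/\epsilon$, and for (C) when $n\le\epsilon^{-2/3}$. Proposition~\ref{prop:upper} matches it in the remaining ranges, and also matches Theorem~\ref{thm:const}. In each case the budget is at most $cK^\ast$, because $K^\ast\ge L\epsilon^{-0.6}$. Table~\ref{tab:cost} collects the results. In its second row the two optima are attained by different learners.

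\begin{table}[ht]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
Range & (S), optimal & (C), optimal & (C) in~\eqref{eq:kst}\\
\midrule
$n\le\epsilon^{-2/3}$ & $\Theta(n)$ & $\Theta(n^2)$ & $O(n^2)$\\
$\epsilon^{-2/3}\le n\le\epsilon^{-1}$ & $\Theta(n)$ & $\Theta(\sqrt n/\epsilon)$ & $O(n^2)$\\
$\epsilon^{-1}\le n\le\epsilon^{-2}$ & $\Theta(1/\epsilon)$ & $\Theta(\sqrt n/\epsilon)$ & $O(\epsilon^{-2}\log\frac1\epsilon)$\\
$n\ge\epsilon^{-2}$ & $\Theta(1/\epsilon)$ & $\Theta(n)$ & $O(n+\epsilon^{-2}\log\frac1\epsilon)$\\
\bottomrule
\end{tabular}
\caption{Expected calls in training, divided by $\epsilon^{-2}\log\frac n\delta$, for $\delta\le1/(4n)$ and budget at most $cK^\ast$.}
\label{tab:cost}
\end{table}

\section{AI Use Disclosure}
The results, proofs and text of this paper were produced by an AI system (Claude). They have not been independently refereed.

\end{document}
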